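# Which Losses Can Temporal-Difference Guidance Bootstrap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) guidance learns a diffusion model's value function by bootstrapping between noise levels. Its theory concerns squared loss on a convex class of values. Its implementations pass logits through a sigmoid or softmax and mix squared and cross-entropy losses. We ask which combinations keep the truth as the only fixed point on every convex logit class containing it, and we answer exactly for scalar outputs. The TD loss must match the output link, the link must have a log-concave derivative, and the terminal weight must be at least 1. The threshold drops to 1/2 only for affine links. Both classifier objectives proposed with TD guidance fail this test and can diverge, while cross-entropy in both terms passes. For this rule, with any number of classes and on any Markov chain, we prove a fast-rate oracle inequality and a global guarantee for the stochastic iteration. In the resulting sampling bound, the smallest predicted probability $m$ enters the statistical error through $\log\log(1/m)$, in place of $m^{-2}$.

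## 1 Introduction

A pretrained diffusion model can be steered toward a class by adding the gradient of a noisy classifier's log-probability to its drift (Dhariwal & Nichol, 2021). Accurate probabilities need not have accurate gradients. Anonymous (2027) therefore proposed training the classifier by temporal differences. They proved that the TD fixed point is accurate in value and gradient whenever the terminal loss has weight $\beta>1/2$.

Their proof rests on a quadratic energy identity, so it applies to squared loss and to classes that are convex in the predicted value. Even a last-layer classifier falls outside this setting, because its class is convex in the *logits*. Their practical algorithm combines a squared TD error with a terminal cross-entropy. Their CIFAR-10 objective makes the opposite choice in both terms.

For well-specified regression, such choices create no spurious fixed points. We ask whether they matter once the targets are bootstrapped, and obtain three results.

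- **Classification.** We determine all smooth scalar links and pairs of Bregman losses for which TD has no spurious fixed points (Theorem 1). Both objectives above are excluded, for every terminal weight (Proposition 1).
- **Statistical theory.** Softmax cross-entropy TD satisfies an exponential inequality of the kind used for maximum likelihood. This yields an oracle inequality that needs no Bellman completeness, reversibility, or comparison between norms (Theorem 2).
- **Sampling and computation.** The inequality controls the KL error of the guided sampler (Theorem 3). Projected stochastic TD with linear logits attains it from any initialization (Theorem 4).

### 1.1 Related work

The closest result is that of Anonymous (2027), whose sampling bound carries a factor $m^{-2}$ for a lower bound $m$ on the learned value. Chang et al. (2026) also assume a positive lower bound. Suchkov (2026) replaces it by a negative moment of order $s$, which multiplies the rate exponent by $s/(s+4)$. Sahu et al. (2026) need no lower bound. Under first- and second-derivative bounds, they turn excess cross-entropy $\varepsilon^2$ into squared guidance error $\widetilde O(d\varepsilon)$, so a parametric rate $1/n$ becomes $n^{-1/2}$. Our statistical term is $1/n$ up to a logarithm.

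Nonlinear TD can diverge (Tsitsiklis & Van Roy, 1997). Positive results use reversibility (Ollivier, 2018), homogeneity or good conditioning (Brandfonbrener & Bruna, 2020), or near-linearity of wide networks (Cai et al., 2019). Cross-entropy bootstrapping has been analyzed for tabular models (Maystre & Russo, 2022; Maystre et al., 2025) and under Bellman completeness (Ayoub et al., 2024). Bellemare et al. (2019) obtain convergence with linear features by giving up the softmax. We know of no earlier global guarantee for softmax cross-entropy TD with arbitrary features.

Several of our tools are classical. Matching losses appear in Auer et al. (1995), and the criterion for joint convexity of a Bregman divergence is due to Bauschke & Borwein (2001). Following relative entropy along trajectories is related to Fontbona & Jourdain (2016). Our passage from an exponential inequality to a risk bound follows likelihood theory (Zhang, 2006).

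## 2 Problem setup

The base sampler is the reverse diffusion
$$dX_t=b_t(X_t)\,dt+\sigma_t\,dB_t,\qquad 0\le t\le T,$$
with generator $\mathcal L_t$ and $X_T\sim p_{\rm data}$. An integrable terminal observation $Q$ satisfies $\mathbb E[Q\mid X_{[0,T]}]=q(X_T)$. The value function is $f_t(x)=\mathbb E[Q\mid X_t=x]$, so $f_t(X_t)$ is a martingale.

We use the grid $t_k=k\Delta$ with $\Delta=T/K$. On a function of $(t,x)$, the subscript $k$ means evaluation at $(t_k,X_{t_k})$. We write $\mathbb E_k$ for expectation given the path up to $t_k$, and $C$ for absolute constants.

Fix a positive, strictly increasing $w\in C^1[0,T]$ with $w(T)=1$. Put $w_k=w(t_k)$ for $0\le k<K$, and $w_{-1}=0$. The discount of Anonymous (2027) corresponds to $w(t)=e^{-2\lambda(T-t)}$.

A *link* is a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi'>0$. A logit function $g$ predicts $p=\psi(g)$, and the true logit is $g^*=\psi^{-1}(f)$. For the Bregman loss generated by $\varphi$, the derivative in $g$ is $\varphi''(p)\psi'(g)(p-\text{target})$. A loss thus enters TD only through a positive gain that multiplies the error.

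A *rule* consists of a link and two smooth gains $\omega,\beta:\mathbb R\to(0,\infty)$. Its mean semi-gradient in direction $v$ is
$$F(g)[v]=\mathbb E\Big[\sum_{k<K}w_k\,\omega(g_k)(p_k-p_{k+1})v_k+\beta(g_K)(p_K-Q)v_K\Big].\tag{1}$$

The table lists four examples, each with a terminal weight $\alpha>0$. Anonymous (2027) analyze R1. For two classes, with the target network equal to the current one, R2 is the objective of their Section 3.3 and R3 is their CIFAR-10 objective.

| Rule | Link | TD loss | Terminal loss | $\omega$ | $\beta$ |
|---|---|---|---|---|---|
| R1 | identity | squared | squared | $1$ | $\alpha$ |
| R2 | sigmoid | squared | cross-entropy | $\psi'$ | $\alpha$ |
| R3 | sigmoid | cross-entropy | squared | $1$ | $\alpha\psi'$ |
| R4 | sigmoid | cross-entropy | cross-entropy | $1$ | $\alpha$ |

## 3 Temporal-difference guidance through a link

**Reliable rules.** A TD fixed point on a convex class $\mathcal G$ of bounded logits is a $g\in\mathcal G$ with $F(g)[g'-g]\ge0$ for all $g'\in\mathcal G$. We identify logits that agree almost surely on the grid.

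Call a rule *reliable* if $g^*$ is the only fixed point whenever $g^*\in\mathcal G$. This is required for all base diffusions, all grids, and all $q$ with values in a compact subset of $\psi(\mathbb R)$. Considering the segment from $g^*$ to $g$ shows that reliability is equivalent to
$$F(g)[g-g^*]>0\qquad\text{for every bounded }g\ne g^*.\tag{2}$$

Condition (2) also governs training. Let $g^\theta=g^*+\sum_i\theta_iv^i$, with bounded, linearly independent features. The mean TD dynamics $\dot\theta_i=-F(g^\theta)[v^i]$ give $\|\theta\|^2$ the derivative $-2F(g^\theta)[g^\theta-g^*]$. A reliable rule therefore converges from every starting point.

Direct regression satisfies the analogue of (2) for all links and losses, since $p-f$ and $g-g^*$ have the same sign. Bootstrapping can destroy this property.

**Proposition 1 (Mixed losses can diverge).** *Let $K\ge2$ and let $Q$ be a fair coin independent of $X$, so that $g^*=0$. For R2 or R3, with any $\alpha>0$ and any positive weights $w_k$, there is a bounded feature $v$ such that the mean dynamics for $g^\theta=\theta v$ tend to $+\infty$ from every sufficiently large starting point.*

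Appendix A gives the construction. The next theorem identifies every rule that avoids spurious fixed points.

**Theorem 1 (Classification).** *A rule is reliable if and only if all of the following hold:*

1. *The gain $\omega$ is a constant $\omega_0$, that is, the TD loss matches the link.*
2. *The function $\log\psi'$ is concave.*
3. *Either $\inf\beta\ge\omega_0$, or $\psi$ is affine and $\inf\beta\ge\omega_0/2$.*

*Otherwise, already for one-dimensional Brownian motion, there are smooth bounded $q$ and $v$ with $F(g^*+v)[v]<0$ on every sufficiently fine grid.*

The proof occupies Appendix B. In the unreliable case, the dynamics for $g^*+\theta v$ started at $\theta=1$ never fall below $1$.

Rule R1 is reliable exactly for $\alpha\ge1/2$, and R4 exactly for $\alpha\ge1$. Rules R2 and R3 never are. The probit, softplus and exponential links are reliable with their matching losses and terminal weight at least 1. The exponential link suits reward guidance, where the network outputs $\log f$. No choice of losses makes the arctangent link reliable.

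### 3.1 Statistical error of cross-entropy TD

We now study R4 for a label $Y$ in any finite set $\mathcal Y$. Let $Q=e_Y$ be its one-hot vector and let $p=\operatorname{softmax}(g)$. Assume $f_k(y)>0$, with no quantitative lower bound, and set $g^*=\log f$.

Take $w(t)=(1+t/T)/2$ and a constant $\beta\ge1$. With the conventions $w_K=\beta$ and $p_{K+1}=e_Y$, the semi-gradient on $W=(X_{t_0},\dots,X_{t_K},Y)$ is
$$\ell_W(g)[v]=\sum_{k=0}^K w_k\langle p_k-p_{k+1},v_k\rangle.\tag{3}$$
The increments $\pi_k=w_k-w_{k-1}$ are all at least $1/(2K)$.

**Data.** We observe $n$ independent copies $O_i$ of a measurable function $O$ of $W$, and write
$$P_nZ=\frac1n\sum_{i=1}^n\mathbb E[Z\mid O=O_i].$$
The choice $O=W$ describes stored trajectories. The choice $O=(X_T,Y)$ describes a fixed dataset that receives fresh noise at every update.

**Error measure.** The ratio $f_{k+1}(y)/f_k(y)$ is the density of the exact guided transition relative to the base transition. For logits $g,g'$ with predictions $p,p'$, define
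$$\mathsf d_k^y(g,g')=\mathbb E_k\Big(\sqrt{p_{k+1}(y)/p_k(y)}-\sqrt{p'_{k+1}(y)/p'_k(y)}\Big)^2 .$$
For a truncation level $\Gamma\ge1$, we measure value and guidance errors together by $\mathcal R_\Gamma(g)=\mathbb E R_g$, where
$$R_g=\sum_{k<K}\Big[\frac1K\big\|\sqrt{p_k}-\sqrt{f_k}\big\|_2^2+\sum_yf_k(y)\min\Big\{\mathsf d_k^y(g,g^*),\frac\Gamma K\Big\}\Big].\tag{4}$$

**Approximation error.** A comparator $g^\circ$, with prediction $p^\circ$, has relative Bellman residuals
$$\rho_k(y)=\frac{\mathbb E_k\,p^\circ_{k+1}(y)}{p_k^\circ(y)}-1,\qquad 0\le k\le K.$$
They satisfy $\langle p_k^\circ,\rho_k\rangle=0$. Set $a^2(g^\circ)=\mathbb E\mathcal A$, where
$$\mathcal A=\sum_{k=0}^K\frac{\pi_k}2\log\sum_yp_k^\circ(y)\,e^{2w_k\rho_k(y)/\pi_k}.\tag{5}$$

Each summand is nonnegative by Jensen's inequality and is at most $w_k\max_y\rho_k(y)$. By Hoeffding's lemma it is also at most $w_k^2\|\rho_k\|_\infty^2/\pi_k$. This gives the following examples.

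- For the true logit, $a^2(g^*)=0$.
- For the smoothed posterior $p^\circ=(1-\delta)f+\delta/|\mathcal Y|$, we have $a^2\le\beta\delta/(1-\delta)$, however small $f$ becomes.
- If $|(\partial_t+\mathcal L_t)p^\circ|\le\eta p^\circ$ and $\eta\Delta\le1$, then $\|\rho_k\|_\infty\le2\eta\Delta$ for $k<K$. These levels contribute at most $8\eta^2T^2$, uniformly in the grid.

**Theorem 2 (Oracle inequality).** *Let $(X_{t_k})$ be any Markov chain. Let $\mathcal G$ be a class of logits bounded by $B\ge1$, with a sup-norm net in $\mathcal G$ of size $N$ and radius $1/(4BKn)$. Fix $g^\circ\in\mathcal G$ and $\varepsilon_{\rm opt}\ge0$. If a possibly randomized estimator $\widehat g\in\mathcal G$ satisfies*
$$\mathbb E\,P_n\ell_W(\widehat g)[\widehat g-g^\circ]\le\varepsilon_{\rm opt},\tag{6}$$
*then, for every $\Gamma\ge1$,*
$$\mathbb E\,\mathcal R_\Gamma(\widehat g)\le C\Gamma\Big\{a^2(g^\circ)+\frac{\beta\log(2N)}n+\varepsilon_{\rm opt}\Big\}.\tag{7}$$

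Appendix C contains the proof. Every empirical TD fixed point satisfies (6) with $\varepsilon_{\rm opt}=0$, for all $g^\circ$ at once, so uniqueness is not needed. If $\mathcal G$ is a compact convex subset of an $r$-dimensional linear space, Brouwer's theorem supplies a fixed point. A volume comparison then gives $N\le(1+8B^2Kn)^r$.

### 3.2 From the oracle inequality to guided sampling

Let $\mu^y=\operatorname{Law}(X_T\mid Y=y)$. Let $\mu^y_g$ be the terminal law of the diffusion with drift $b_t+\sigma_t\sigma_t^\top\nabla\log p_t(y\mid\cdot)$. As in Anonymous (2027), it starts from $\operatorname{Law}(X_0\mid Y=y)$.

**Assumption 1 (Regularity).** *The base SDE is unique in law. For every $g\in\mathcal G\cup\{g^*\}$, the prediction $p$ is $C^{1,2}$ and*
$$\sup_{t,x,y}\|\sigma_t^\top\nabla\log p_t(y\mid x)\|\le G,\qquad \mathbb E\int_0^T\max_y\Big|\frac{(\partial_t+\mathcal L_t)p_t}{p_t}(y\mid X_t)\Big|^2dt\le H^2 .$$

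**Theorem 3 (Sampling error).** *Under Assumption 1, if $G^2\Delta\le1$, then every $g\in\mathcal G$ satisfies*
$$\sum_y\mathbb P(Y=y)\,D_{\rm KL}(\mu^y\|\mu_g^y)\le C\,\mathcal R_{1+G^2T}(g)+C\Delta(H^2+G^4T).\tag{8}$$

We prove this in Appendix D. For an $r$-dimensional class, Theorems 2 and 3 bound the expected class-averaged KL error of any empirical fixed point by
$$C(1+G^2T)\Big\{\inf_{g^\circ\in\mathcal G}a^2(g^\circ)+\frac{\beta r\log(2BKn)}n\Big\}+C\Delta(H^2+G^4T).\tag{9}$$

Neither the state dimension nor the number of classes appears explicitly. If all predictions are at least $m$, the centered logits are bounded by $\log(1/m)$, so $m$ enters the statistical term only through $\log\log(1/m)$. Theorem 3 of Anonymous (2027) has the prefactor $\max\{1,G^2\}/m^2$ and also requires a positive lower bound on $q$. Refining the grid removes the last term of (9) at logarithmic cost.

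### 3.3 A globally convergent algorithm

Take linear logits $g_t^\theta(x,y)=\theta\cdot\phi_t(x,y)$ with $\|\phi\|_2\le1$ and $\|\theta\|_2\le B$. Put $\bar w=\sum_{k=0}^Kw_k$.

**Algorithm 1 (Cross-entropy TD).** Start from any $\theta_1$ in the ball. For $j=1,\dots,M$:

1. Draw a training pair uniformly, and draw a level $k\in\{0,\dots,K\}$ with probability $w_k/\bar w$.
2. Noise the pair along the forward process. Using $\theta_j$, compute $\zeta_j=\bar w\sum_y\{p_k(y)-p_{k+1}(y)\}\phi_k(y)$.
3. Let $\theta_{j+1}$ be the projection of $\theta_j-\eta\zeta_j$ onto the ball.

Return $\widehat g=g^{\theta_j}$ for a uniformly random $j\le M$.

**Theorem 4 (Optimization error).** *With $\eta=B/(\bar w\sqrt M)$, Algorithm 1 satisfies (6) for $O=(X_T,Y)$ and every comparator in the ball, with $\varepsilon_{\rm opt}=4B(K+\beta)/\sqrt M$.*

The short proof is in Appendix E. Polynomially many single-transition updates therefore attain (9), including when the model is misspecified.

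## 4 Conclusion

Bootstrapping restricts the choice of loss much more than regression does. For a sigmoid classifier, cross-entropy is the only reliable TD loss. Paired with a terminal cross-entropy of weight at least 1, it has likelihood-type guarantees that extend to the guidance field.

Our counterexamples are worst cases and do not imply that any reported experiment diverged. The approximation term (5) involves second derivatives in the continuum, whereas that of Anonymous (2027) is first order. Our grid term is $O(\Delta)$, compared with their $O(\Delta^2)$ under a local covering condition. Theorem 2 allows nonconvex classes, but we establish (6) only for convex ones. Full network training and moving-average targets remain open.

## A Proof of Proposition 1

Set $i=K-2$ for R2 and $i=K-1$ for R3. Choose $v$ with values in $[1,2]$ at time $t_i$, values in $[5,6]$ at time $t_{i+1}$, and value zero at all other grid times. Only levels $i$ and $i+1$ contribute to $F(\theta v)[v]$.

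Let $\theta>0$. In both rules $\omega(\theta v_i)\ge\psi'(2\theta)$, so level $i$ contributes at most
$$-w_i\psi'(2\theta)\{\psi(5\theta)-\psi(2\theta)\}=-(1+o(1))\,w_ie^{-4\theta}\qquad(\theta\to\infty).$$
At level $i+1$, the gain is a constant multiple of $\psi'(\theta v_{i+1})\le e^{-5\theta}$, so that level contributes $O(e^{-5\theta})$.

Hence the continuous function $-F(\theta v)[v]$ is positive on a half-line $[\theta_0,\infty)$. Every trajectory starting there tends to infinity. ∎

If $v$ varies smoothly in space, the guidance field $\nabla\log(1-p)=-p\,\theta\nabla v$ diverges too, although the true field is zero.

## B Proof of the classification

Let $I=\psi(\mathbb R)$, and define a smooth potential $\Phi(p,f)$ on $I^2$ by
$$\Phi(\psi(a),\psi(b))=\int_b^a\omega(s)(s-b)\psi'(s)\,ds .$$
It is zero on the diagonal and positive elsewhere. At $(p,f)=(\psi(a),\psi(b))$,
$$\Phi_p=\omega(a)(a-b).\tag{10}$$
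For $a\neq b$, put
$$\kappa(a,b)=\frac{\Phi(\psi(a),\psi(b))}{(\psi(a)-\psi(b))(a-b)} .$$

**Lemma 1.** *The potential $\Phi$ is convex on $I^2$ if and only if conditions 1 and 2 of Theorem 1 hold. In that case, for every $a$, the supremum $\sup_{b\ne a}\kappa(a,b)$ equals $\omega_0/2$ if $\psi$ is affine and $\omega_0$ otherwise.*

Lemma 1 is proved in Appendix B.1. It shows that conditions 1–3 are equivalent to convexity of $\Phi$ together with
$$\beta(a)\ge\kappa(a,b)\qquad\text{for all }a\ne b.\tag{11}$$

**Sufficiency.** Write $\Phi_k=\Phi(p_k,f_k)$. By convexity,
$$\Phi_p(p_k,f_k)(p_k-p_{k+1})\ge\Phi_k-\Phi_{k+1}+\Phi_f(p_k,f_k)(f_{k+1}-f_k).$$
The last term has mean zero. By (11), the terminal term of $F(g)[g-g^*]$ is at least $\mathbb E\Phi_K$. Using (10) and summing by parts,
$$F(g)[g-g^*]\ge\sum_{k<K}(w_k-w_{k-1})\,\mathbb E\Phi_k+(1-w_{K-1})\,\mathbb E\Phi_K .$$
All coefficients are positive, which proves (2).

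**A continuum identity.** Let $X_t=X_0+B_t$ with $X_0\sim N(0,1)$. Suppose $p$ and $f$ are smooth, have bounded derivatives, and take values in a compact subset of $I$. By Itô's formula and dominated convergence, the sum over $k<K$ in $F(g)[g-g^*]$ converges as $\Delta\to0$ to
$$-\int_0^Tw\,\mathbb E\big[\Phi_p(p,f)\,(\partial_t+\tfrac12\partial_x^2)p\big]\,dt .$$
Now apply Itô's formula to $w(t)\Phi(p_t,f_t)(X_t)$, using $(\partial_t+\frac12\partial_x^2)f=0$. Writing $\nabla^2\Phi[u,u']$ for the Hessian quadratic form at the vector $(u,u')$, we obtain
$$\begin{aligned}\lim_{\Delta\to0}F(g)[g-g^*]={}&w(0)\,\mathbb E\Phi(p_0,f_0)+\int_0^Tw'\,\mathbb E\Phi(p_t,f_t)\,dt\\&+\frac12\int_0^Tw\,\mathbb E\,\nabla^2\Phi(p_t,f_t)[\partial_xp_t,\partial_xf_t]\,dt\\&+\mathbb E\big[\beta(g_T)(p_T-q)(g_T-g_T^*)-\Phi(p_T,q)\big].\end{aligned}\tag{12}$$
It suffices to make (12) negative whenever convexity or (11) fails.

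**Necessity of convexity.** If $\Phi$ is not convex, its Hessian has a negative direction $(u,u')$ at some $(\bar p,\bar f)\in I^2$. After scaling this direction down, there is $c>0$ such that, for all $|s|\le1$, the point $(\bar p+su,\bar f+su')$ lies in $I^2$ and $\nabla^2\Phi[u,u']\le-c$ there.

For $L>1$, choose a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,\infty)$ and equal to 1 on $[1/L,L]$. For an integer $j$, define
$$S_t(x)=e^{-j^2(T-t)/2}\sin(jx),\qquad f=\bar f+u'S,\qquad p=f+\chi\big(j^2(T-t)\big)(\bar p+uS-f).$$
Then $f$ is the value function of $q=f_T$. The pair $(p,f)$ stays in a compact subset of $I^2$ that does not depend on $j$ or $L$.

For large $j$ we have $p=f$ at both endpoints, so the first and last terms of (12) vanish. For fixed $L$, the second term is $O(j^{-2})$.

The Hessian form is at most $-c(\partial_xS)^2$ where $\chi=1$. Everywhere it is at most $c'(\partial_xS)^2$, with $c'>0$ independent of $j$ and $L$. Moreover,
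$$\mathbb E(\partial_xS_t)^2=j^2e^{-j^2(T-t)}\,\mathbb E\cos^2(jX_t),\qquad \tfrac12\le\mathbb E\cos^2(jX_t)\le1 .$$
The third term of (12) is therefore at most
$$-\frac{c\,w(0)}4\big(e^{-1/L}-e^{-L}\big)+\frac{c'}2\big(L^{-1}+e^{-L}\big).$$
Choosing first $L$ and then $j$ large makes (12) negative.

**Necessity of (11).** Suppose $\beta(a)<\kappa(a,b)$. Take $f\equiv\psi(b)$ and $p_t=\psi(b)+\chi(t)(\psi(a)-\psi(b))$. Here $\chi$ is smooth with values in $[0,1]$, equals 1 at $T$, and vanishes for $t\le T-\tau$.

For small $\tau$, the first and third terms of (12) vanish and the second is $O(\tau)$. The last is a negative constant. So (12) is negative for small $\tau$.

In both constructions, $v=g-g^*$ has the property claimed in Theorem 1. ∎

### B.1 Proof of Lemma 1

By (10),
$$\Phi_{pp}=\frac{\omega(a)+\omega'(a)(a-b)}{\psi'(a)}.$$
This is nonnegative for all real $b$ only if $\omega'(a)=0$. Convexity thus forces $\omega$ to be constant, and we normalize it to 1.

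Let $V=\psi'\circ\psi^{-1}$. Then $\Phi_{pp}=1/V(p)>0$ and $\Phi_f=-(p-f)/V(f)$, so
$$\det\nabla^2\Phi=\frac{V(f)+V'(f)(p-f)-V(p)}{V(p)V(f)^2}.$$
Hence $\Phi$ is convex exactly when $V$ is concave, which is the criterion of Bauschke & Borwein (2001). Since $V'\circ\psi=(\log\psi')'$, this is condition 2.

For the second claim, write
$$\kappa(a,b)=1-\frac{\int_b^a(a-s)\psi'(s)\,ds}{(a-b)\int_b^a\psi'(s)\,ds}<1 .$$
If $\psi$ is affine, this equals $1/2$. Otherwise $\log\psi'$ is concave and nonconstant, so $\psi'$ decays at least exponentially at one end of the line. As $b$ tends to that end, both integrals have finite nonzero limits, and $\kappa(a,b)\to1$. ∎

## C Proof of the oracle inequality

Fix the comparator $g^\circ$. For any finite-valued logit $g$, define the nonnegative random variables
$$D_k(g)=D_{\rm KL}(p_k\|p_k^\circ),\qquad\mathcal H_k(g)=\sum_yp_k(y)\,\mathsf d_k^y(g,g^\circ),$$
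$$\mathcal D(g)=\sum_{k=0}^K\Big\{\frac{\pi_k}2D_k(g)+w_k\mathcal H_k(g)\Big\}.$$
Abbreviate $\ell_g=\ell_W(g)[g-g^\circ]$. We use three lemmas. The first takes the place of the quadratic energy identity.

**Lemma 2 (Exponential inequality).** *For every $g$,*
$$\mathbb E\exp\Big\{\frac{\mathcal D(g)-\mathcal A-\ell_g}{2\beta}\Big\}\le1.\tag{13}$$

**Lemma 3 (Pathwise comparison).** *We have $R_g\le3\Gamma$ and $R_g\le40\Gamma\{\mathcal D(g)+\mathcal D(g^*)\}$.*

**Lemma 4 (Passage to a net).** *If $g,g'\in\mathcal G$ and $\|g-g'\|_\infty\le1/(4BKn)$, then $|\ell_g-\ell_{g'}|\le3\beta/n$ and $\mathcal R_\Gamma(g)\le6\mathcal R_\Gamma(g')+2/n$.*

Their proofs follow in Appendices C.1–C.3. We first deduce Theorem 2.

The variable $\ell_{g^*}$ is integrable, because $g^\circ$ is bounded and
$$\mathbb E\langle f_{k+1},|\log f_k|\rangle=\mathbb E\langle f_k,|\log f_k|\rangle<\infty.$$
It has mean zero, because $f_0,\dots,f_K,e_Y$ is a martingale. Lemma 2 and Jensen's inequality then give $\mathbb E\mathcal D(g^*)\le a^2(g^\circ)$. Consequently $\Lambda=\mathcal A+\mathcal D(g^*)$ has mean at most $2a^2(g^\circ)$.

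Next, suppose $N$ integrable variables $Z_g$ satisfy $\mathbb Ee^{Z_g}\le1$. Conditional Jensen and independence give $\mathbb Ee^{nP_nZ_g}\le1$, and therefore
$$\mathbb E\max_gP_nZ_g\le\frac1n\log\sum_g\mathbb Ee^{nP_nZ_g}\le\frac{\log N}n.\tag{14}$$

Put $\xi_g=R_g/(40\Gamma)\in[0,1]$. We apply (14) on the net to the two families
$$Z_g=\frac{\xi_g-\Lambda-\ell_g}{2\beta}\qquad\text{and}\qquad Z_g=\tfrac12\mathbb E\xi_g-\xi_g .$$
The first satisfies $\mathbb Ee^{Z_g}\le1$ by Lemmas 2 and 3. The second does because $e^{-x}\le1-x/2$ on $[0,1]$.

Let $\widetilde g$ be a net point nearest to $\widehat g$. Adding $2\beta$ times the first bound to the second gives
$$\frac{\mathbb E\mathcal R_\Gamma(\widetilde g)}{80\Gamma}\le\mathbb EP_n\ell_{\widetilde g}+2a^2(g^\circ)+\frac{(2\beta+1)\log N}n .$$
By Lemma 4 and (6), the first term on the right is at most $\varepsilon_{\rm opt}+3\beta/n$. The second part of Lemma 4 now yields (7). ∎

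### C.1 Proof of Lemma 2

Let $h_k=\log p_k-\log p_k^\circ$ for $k\le K$, and set $h_{K+1}=0$ and $D_{K+1}=0$. Thus $D_k=\langle p_k,h_k\rangle$.

The vectors $h_k$ and $g_k-g_k^\circ$ differ by a multiple of $(1,\dots,1)$, which is orthogonal to $p_k-p_{k+1}$. With $J_k=\langle p_{k+1},h_{k+1}-h_k\rangle$, summation by parts gives the pathwise identity
$$\ell_g=\sum_{k=0}^Kw_k(D_k-D_{k+1}+J_k)=\sum_{k=0}^K(\pi_kD_k+w_kJ_k).\tag{15}$$

Write $s=\sqrt{p_{k+1}/p_k}$ and $s^\circ=\sqrt{p^\circ_{k+1}/p^\circ_k}$ coordinatewise. Jensen's inequality for the probability vector $p_{k+1}$ gives
$$e^{-J_k/2}\le\sum_yp_{k+1}(y)\,e^{(h_k(y)-h_{k+1}(y))/2}=\sum_yp_k(y)\,s(y)s^\circ(y).$$
This also holds for $k=K$, since $p_{K+1}=p^\circ_{K+1}=e_Y$.

Now use $2ss^\circ=s^2+(s^\circ)^2-(s-s^\circ)^2$, together with $\langle p_k,s^2\rangle=1$ and $\mathbb E_k(s^\circ)^2=1+\rho_k$. We get
$$\mathbb E_ke^{-J_k/2}\le1+\tfrac12\{\langle p_k,\rho_k\rangle-\mathcal H_k\}\le e^{\{\langle p_k,\rho_k\rangle-\mathcal H_k\}/2}.$$
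Since $w_k\le\beta$, the map $x\mapsto x^{w_k/\beta}$ is concave. Hence
$$\mathbb E_k\exp\Big\{\frac{w_k}{2\beta}\big(\mathcal H_k-\langle p_k,\rho_k\rangle-J_k\big)\Big\}\le1 .$$

Multiply these factors over $k$, condition successively, and substitute (15). This gives
$$\mathbb E\exp\Big\{\frac1{2\beta}\Big(\sum_k\big[\pi_kD_k+w_k\mathcal H_k-w_k\langle p_k,\rho_k\rangle\big]-\ell_g\Big)\Big\}\le1.\tag{16}$$

Finally, apply the variational inequality $\langle p,u\rangle\le D_{\rm KL}(p\|p^\circ)+\log\langle p^\circ,e^u\rangle$ with $u=2w_k\rho_k/\pi_k$. It yields
$$\sum_kw_k\langle p_k,\rho_k\rangle\le\tfrac12\sum_k\pi_kD_k+\mathcal A .$$
Inserting this into (16) proves (13). ∎

When $g^*$ is bounded, taking $g^\circ=g^*$ in (13) gives $\mathbb E\ell_g\ge\mathbb E\mathcal D(g)$. So (2) also holds for the softmax with any number of classes.

### C.2 Proof of Lemma 3

Let $U=K^{-1}\sum_{k<K}\|\sqrt{p_k}-\sqrt{f_k}\|_2^2$. Then $U\le2$, so $R_g\le2+\Gamma\le3\Gamma$.

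Since $\pi_k\ge1/(2K)$ and $w_k\ge1/2$, we have $\mathcal D(g)+\mathcal D(g^*)\ge S_1+S_2$, where
$$S_1=\frac1{4K}\sum_{k<K}\{D_k(g)+D_k(g^*)\},\qquad S_2=\frac12\sum_{k<K}\{\mathcal H_k(g)+\mathcal H_k(g^*)\}.$$
The bound $\|\sqrt p-\sqrt{p'}\|_2^2\le D_{\rm KL}(p\|p')$ and the triangle inequality through $p^\circ_k$ give $U\le8S_1$.

Split the remaining terms of (4) into two groups. If $p_k(y)\ge f_k(y)/4$, then
$$f_k(y)\,\mathsf d_k^y(g,g^*)\le8p_k(y)\,\mathsf d_k^y(g,g^\circ)+2f_k(y)\,\mathsf d_k^y(g^*,g^\circ),$$
so these terms total at most $16S_2$. Otherwise $f_k(y)\le4(\sqrt{f_k(y)}-\sqrt{p_k(y)})^2$, and by the truncation these terms total at most $4\Gamma U$.

Altogether, $R_g\le8(1+4\Gamma)S_1+16S_2\le40\Gamma(S_1+S_2)$. ∎

### C.3 Proof of Lemma 4

Let $\epsilon=1/(4BKn)\le1/4$. The derivative of the softmax in direction $v$ has $\ell_1$ norm $\sum_yp(y)|v(y)-\langle p,v\rangle|\le\|v\|_\infty$. Hence $\|p_k-p'_k\|_1\le\epsilon$, and
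$$|\ell_g-\ell_{g'}|\le(K+\beta)(2\epsilon+4B\epsilon)\le12\beta KB\epsilon=3\beta/n .$$

Let $s,s',s^*$ be the square-root ratios of $p,p',f$ at a fixed $(k,y)$. Since $|\log p-\log p'|\le2\epsilon$, we have $s=\tau s'$ with $|\log\tau|\le2\epsilon$. Write $s-s^*=\tau(s'-s^*)+(\tau-1)s^*$ and use $\mathbb E_k(s^*)^2=1$. This gives
$$\mathsf d_k^y(g,g^*)\le6\,\mathsf d_k^y(g',g^*)+14\epsilon^2.$$
Also $\|\sqrt{p_k}-\sqrt{f_k}\|_2^2\le2\|\sqrt{p'_k}-\sqrt{f_k}\|_2^2+2\epsilon$. Summing over $k$ gives $\mathcal R_\Gamma(g)\le6\mathcal R_\Gamma(g')+14K\epsilon^2+2\epsilon$, and the last two terms total at most $2/n$. ∎

## D Proof of Theorem 3

Let $z_t^y=\sigma_t^\top\nabla\log p_t(y\mid X_t)$, and define $z_t^{*y}$ in the same way from $f$. Both are bounded by $G$. Girsanov's theorem, data processing and Bayes' rule bound the left side of (8) by
$$\frac12\,\mathbb E\int_0^T\sum_yf_t(y\mid X_t)\,\|z_t^y-z_t^{*y}\|^2\,dt.\tag{17}$$
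Fix $k$ and $y$, and drop $y$ from the notation. All integrals below run over $[t_k,t_{k+1}]$.

**From increments to gradients.** Put $\varrho=(\partial_t+\mathcal L_t)p/p$. By Itô's formula,
$$u:=\log\frac{p_{k+1}}{p_k}=\mathsf M+\mathsf A,\qquad\mathsf M=\int z\cdot dB,\qquad\mathsf A=\int\big(\varrho-\tfrac12\|z\|^2\big)\,dt .$$
Here $\mathbb E_k\mathsf M^4\le3G^4\Delta^2$ and $\mathsf A^2\le2\Delta\int\varrho^2dt+G^4\Delta^2/2$. Because $(x-1)_+\le x^2/4$,
$$|\max\{u,-1\}-\mathsf M|\le|\mathsf A|+\mathsf M^2/4 .$$
The same statements hold for $f$, with martingale part $\mathsf M^*$ and $\varrho=0$.

The map $e^{u/2}\mapsto\max\{u,-1\}$ is $2\sqrt e$-Lipschitz. The Itô isometry and the triangle inequality therefore give
$$I_k:=\mathbb E_k\int\|z-z^*\|^2dt=\mathbb E_k(\mathsf M-\mathsf M^*)^2\le C\Big\{\mathsf d_k(g,g^*)+\Delta\,\mathbb E_k\int\varrho^2dt+G^4\Delta^2\Big\}.\tag{18}$$
With $\Gamma=1+G^2T$, we also have $I_k\le4G^2\Delta\le4\Gamma/K$. So (18) remains true with $\min\{\mathsf d_k,\Gamma/K\}$ in place of $\mathsf d_k$.

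**Freezing the class weight.** The ratio $\mathcal E_t=f_t(X_t)/f_k$ is the stochastic exponential of $\int z^*\cdot dB$. It has conditional mean 1 and conditional second moment at most $e^{G^2\Delta}$. Hence
$$\mathbb E_k(\mathcal E_t-2)_+\le\tfrac14\mathbb E_k(\mathcal E_t-1)^2\le G^2\Delta/2 .$$
Using $\mathcal E_t\le2+(\mathcal E_t-2)_+$ and $\|z-z^*\|^2\le4G^2$, we obtain
$$\mathbb E_k\int f_t\,\|z-z^*\|^2dt\le f_k\,(2I_k+2G^4\Delta^2).$$
Insert the truncated form of (18), sum over $y$ and $k$, and use $\sum_yf_k(y)=1$. This bounds (17) by the right side of (8). ∎

## E Proof of Theorem 4

We use the projected-gradient argument of Zinkevich (2003). Given the data and the past iterates,
$$\mathbb E\big[\zeta_j\cdot(\theta_j-\theta^\circ)\big]=P_n\ell_W(g^{\theta_j})[g^{\theta_j}-g^{\theta^\circ}].$$
Also $\|\zeta_j\|\le2\bar w$. Since projection onto the ball is nonexpansive,
$$\zeta_j\cdot(\theta_j-\theta^\circ)\le\frac{\|\theta_j-\theta^\circ\|^2-\|\theta_{j+1}-\theta^\circ\|^2}{2\eta}+2\eta\bar w^2 .$$
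Average over $j\le M$ and take expectations. The left side of (6) is then at most
$$\frac{2B^2}{\eta M}+2\eta\bar w^2=\frac{4B\bar w}{\sqrt M}\le\frac{4B(K+\beta)}{\sqrt M}.\qquad∎$$
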